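\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{task}[theorem]{Task}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\wt}{\widetilde}

\title{Simplifying Fast Deterministic Sparsification\\ using Determinant Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $v_1,\ldots,v_m\in\R^d$ satisfy $\sum_i v_iv_i^\top=I$, and let $\epsilon\in(0,1)$. Song, Xu and Zhang showed that a $(1\pm\epsilon)$-spectral sparsifier with $O(\epsilon^{-2}d)$ terms can be computed deterministically in
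$\wt O(\min\{\sum_i\nnz(v_i)^2,\,md^{\omega-1}\}+\epsilon^{-2}d^{\omega+1})$
arithmetic operations, where $\omega$ is the matrix multiplication exponent. We give a simpler, self-contained proof of this theorem.
\begin{itemize}
\item The barrier lemmas of Batson, Spielman and Srivastava are replaced by one observation: a product of two determinants grows by a factor $1+\epsilon^2/24$ whenever a vector is added, and stays below $4^d$ as long as the algorithm continues.
\item The two search trees are replaced by binary search in one array of prefix sums.
\end{itemize}
The only matrix estimate we need is $\det(I\pm Z)\ge 1\pm\tr[Z]$ for positive semidefinite $Z$, with $\tr[Z]<1$ in the case of the minus sign.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral sparsification replaces a long sum of rank-one matrices by a short reweighted sum with nearly the same quadratic form. Batson, Spielman and Srivastava~\cite{bss12} proved that $O(\epsilon^{-2}d)$ terms suffice in dimension $d$. Their algorithm adds one vector at a time, and scans the whole input to find it. Song, Xu and Zhang~\cite{sxz22} noticed that the scan can be replaced by a search over precomputed partial sums. This gave their main result, the first deterministic construction to take $o(d^4)$ time on $d^2$ vectors for constant $\epsilon$.

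Most of the difficulty in that result lies in the three lemmas it imports from~\cite{bss12}, which show that a suitable vector always exists. We prove the result without them. We track the determinants of the two matrices that measure the distance to the barriers, rather than the traces of their inverses. Choosing a vector then becomes a one-line averaging argument, and bounding the number of iterations becomes a comparison of volumes.

\subsection{Related Work}

\paragraph{Linear-Sized Sparsifiers.}
The barrier method was extended to summands of any rank in~\cite{dhs16}, recast as regret minimization in~\cite{alo15}, and accelerated by randomization in~\cite{ls15,ls17}. A second family of proofs repeatedly removes a constant fraction of the terms by partial coloring~\cite{rr20,lwz25}. Vaughn~\cite{v26} uses this approach to obtain a fast randomized algorithm for graphs. Ivanov~\cite{i26} gives a deterministic greedy construction whose size has an extra factor $\log d$.

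\paragraph{Determinants in Sparsification.}
The determinant has been used for this problem before. Reis and Rothvoss~\cite[Section 7]{rr26} use it to bound the probability that a random reweighting respects an upper barrier. Friedland~\cite[Section 3]{f26} uses the two-sided barrier $-\log\det(r^2I-E^2)$, which is minus the logarithm of our potential, and also discusses related results for cones with self-concordant barriers. Both proofs proceed by partial coloring. The contribution here is to show that this potential alone controls a greedy process that adds one vector at a time. We are not aware of an earlier argument of this kind.

\section{Fast Sparsification via Determinant Growth}\label{sec:overview}

\subsection{Our Result}

Write $\nnz(V^2):=\sum_{i=1}^m\nnz(v_i)^2$. The following is the sparsification theorem of~\cite[Theorems 3.1 and 9.8]{sxz22}.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
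Given $\epsilon\in(0,1)$ and $v_1,\ldots,v_m\in\R^d$ with $\sum_i v_iv_i^\top=I$, one can deterministically compute weights $s_i\ge0$, of which $O(\epsilon^{-2}d)$ are nonzero, such that
$(1-\epsilon)I\preceq\sum_i s_iv_iv_i^\top\preceq(1+\epsilon)I$.
The number of arithmetic operations is
\begin{align*}
\wt O\big(\min\{\nnz(V^2),\,md^{\omega-1}\}+\epsilon^{-2}d^{\omega+1}\big).
\end{align*}
\end{theorem}

\begin{remark}
As in~\cite{sxz22}, the size bound is meant up to a constant factor, and $\wt O$ hides a factor $\log m$. Our size bound is $36\epsilon^{-2}d$. We do not recover the smaller leading constant of~\cite{bss12}. The other applications in~\cite{sxz22}, to discrepancy and experimental design, are not considered here.
\end{remark}

\subsection{Previous Techniques}

\paragraph{\cite{bss12,sxz22}}
These works keep a matrix $A$ between barriers $\ell I$ and $uI$, and prevent $\tr[(uI-A)^{-1}]$ and $\tr[(A-\ell I)^{-1}]$ from increasing. Two lemmas, based on the Sherman--Morrison formula, describe the admissible updates in terms of squared inverses and differences of potentials. A third shows that some update is admissible for both barriers, and needs a separate Cauchy--Schwarz argument for the lower one. To this, \cite{sxz22} adds one search tree for sparse inputs and another for dense inputs.

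\paragraph{\cite{lwz25}}
This simplified deterministic proof uses a single regularized potential. It needs a second-order expansion of the potential, a large subspace on which the second-order term is small, and a sum of errors over rounds of partial coloring. It gives a polynomial-time algorithm, but not the bound of Theorem~\ref{thm:intro}.

\paragraph{\cite{rr26,f26}}
The first of these turns a determinant estimate into a partial coloring by means of convex geometry. The second finds a partial coloring as the global minimum of a nonconvex function, using first and second variations, and is existential. Neither gives the running time of Theorem~\ref{thm:intro}.

\subsection{Our Techniques}

\paragraph{Comparing Volumes.}
We build a weighted sum $A$ that approximates $tI$, where $t$ increases from $0$. The allowed error is $1+\eta t$, with $\eta=\epsilon/2$. In other words, we keep the two \emph{slack matrices}
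\begin{align}\label{eq:slacks}
P=(1+\eta t)I-(A-tI),\qquad Q=(1+\eta t)I+(A-tI)
\end{align}
positive definite. Once $\eta t\ge1$, the allowed error is at most $\epsilon t$ and we are done.

In each step we add a vector whose first-order effect on both determinants is at least as good as that of a multiple of the identity. The allowed error also widens, so $\det P\det Q$ grows by a fixed factor. But $\det P\det Q\le(1+\eta t)^{2d}$, so $t$ must become large. We never need to keep the eigenvalues of $P$ and $Q$ away from zero. A tiny eigenvalue makes a step short, but a short step earns the same factor as a long one.

\paragraph{Searching Prefix Sums.}
The choice of vector is an instance of the following task.

\begin{task}[Nonnegative Inner Product Search]\label{task:search}
Preprocess nonzero vectors $v_1,\ldots,v_m\in\R^d$ with $\sum_iv_iv_i^\top=I$ so that, given a symmetric $G$ with $\tr[G]=0$, we can find an index $i$ with $v_i^\top Gv_i\ge0$.
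\end{task}

Such an index exists because $\sum_iv_i^\top Gv_i=\tr[G]=0$. We find it by binary search over blocks of vectors.

\paragraph{Discussions.}
Several ingredients are borrowed. The greedy process between two moving barriers is from~\cite{bss12}. The step length, inversely proportional to $\tr[P^{-1}]+\tr[Q^{-1}]$, and the stopping rule follow the randomized form of that process in~\cite{ls15}. Selecting a term by comparing two normalized weights is familiar from multiplicative weights methods~\cite{y01,dhs16}. Counting steps by a determinant that grows but is bounded is a classical device; see for example~\cite{k96}. Searching partial sums, and batching $d$ vectors for fast matrix multiplication, are ideas of~\cite{sxz22}.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation and proves the determinant inequality. Section~\ref{sec:search} solves Task~\ref{task:search}. Section~\ref{sec:sparsify} gives the algorithm and proves the theorem.

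\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[m]=\{1,\ldots,m\}$ and $\langle X,Y\rangle=\tr[X^\top Y]$. The spectral norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order on real symmetric matrices.

Time means the number of arithmetic operations and comparisons on real numbers. Each vector is given by the list of its nonzero entries. Zero vectors receive weight zero and are omitted from the input. We let $\omega\ge2$ be any constant such that two $d\times d$ matrices can be multiplied in time $O(d^\omega)$. A positive definite $d\times d$ matrix can then be inverted in time $O(d^\omega)$ by block elimination~\cite{s69}. This is the only outside result we use.

\subsection{Useful Facts}

\begin{fact}\label{fact:det}
Let $M\succ0$ and $X,Y\succeq0$. Suppose that $\tr[M^{-1}X]\ge x\ge0$ and $\tr[M^{-1}Y]\le y<1$. Then $M+X-Y\succ0$ and
\begin{align*}
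\det(M+X-Y)\ge(1+x)(1-y)\det M .
\end{align*}
\end{fact}

\begin{proof}
Multiplying all three matrices by $M^{-1/2}$ on both sides, we may assume $M=I$. The eigenvalues $y_j$ of $Y$ are nonnegative and sum to at most $y<1$. So $R:=I-Y$ satisfies $0\prec R\preceq I$ and $\det R=\prod_j(1-y_j)\ge1-y$. In particular $R+X\succ0$.

The eigenvalues $z_j$ of $R^{-1/2}XR^{-1/2}$ are nonnegative, and their sum is $\tr[R^{-1}X]\ge\tr[X]\ge x$ because $R^{-1}\succeq I$. Therefore
$\det(R+X)=\det R\cdot\prod_j(1+z_j)\ge(1-y)(1+x)$.
\end{proof}

\section{Nonnegative Inner Product Search via Prefix Sums}\label{sec:search}

\begin{lemma}[Search]\label{lem:search}
Task~\ref{task:search} can be solved deterministically with preprocessing time $O(\min\{\nnz(V^2),md^{\omega-1}\}+d^2)$ and query time $O(d^\omega+d^2\log m)$.
\end{lemma}

\begin{proof}
Split $[m]$ into nonempty blocks $B_1,\ldots,B_K$, as specified below, and store the prefix sums
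\begin{align*}
S_0=0,\qquad S_j=S_{j-1}+\sum_{i\in B_j}v_iv_i^\top\quad(j\in[K]).
\end{align*}
Given $G$, maintain indices $p<q$ with $\langle G,S_p\rangle\le0\le\langle G,S_q\rangle$. We can start from $(p,q)=(0,K)$, since $S_K=I$. While $q>p+1$, let $h=\lfloor(p+q)/2\rfloor$; replace $p$ by $h$ if $\langle G,S_h\rangle\le0$, and replace $q$ by $h$ otherwise. After $O(d^2\log m)$ time we have $q=p+1$, so
\begin{align*}
\sum_{i\in B_q}v_i^\top Gv_i=\langle G,S_q\rangle-\langle G,S_p\rangle\ge0 .
\end{align*}
Evaluate the terms of this sum and return the index of a nonnegative one. It remains to choose the blocks.

\emph{Sparse case: $\nnz(V^2)\le md^{\omega-1}$.} Go through the vectors in order, closing a block as soon as its total of $\nnz(v_i)^2$ reaches $d^2$. Then $K\le1+\nnz(V^2)/d^2$, and every block has total less than $2d^2$. Working entry by entry, we can form each $S_j$ from $S_{j-1}$, or evaluate all $v_i^\top Gv_i$ in one block, in time $O(d^2)$. Preprocessing takes time $O(Kd^2)=O(\nnz(V^2)+d^2)$.

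\emph{Dense case: $\nnz(V^2)>md^{\omega-1}$.} Use blocks of $d$ vectors, with the last possibly shorter. Since the vectors span $\R^d$, we have $m\ge d$ and $K\le2m/d$. Let $W_j$ have the vectors of $B_j$ as columns. Then $S_j=S_{j-1}+W_jW_j^\top$, and the values $v_i^\top Gv_i$ for $i\in B_j$ form the diagonal of $W_j^\top GW_j$. Each of these computations takes time $O(d^\omega)$. Preprocessing takes time $O(Kd^\omega)=O(md^{\omega-1})$.

One pass over the input decides which case applies, within the stated time.
\end{proof}

\section{Linear-Sized Spectral Sparsification via Determinant Growth}\label{sec:sparsify}

\begin{itemize}
\item Section~\ref{sec:alg} states the algorithm.
\item Section~\ref{sec:step} analyzes one iteration.
\item Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:ext} notes an extension.
\end{itemize}

\subsection{Algorithm}\label{sec:alg}

\begin{algorithm}[H]
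\caption{Sparsification by determinant growth}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Sparsify}{$v_1,\ldots,v_m,\epsilon$} \Comment{Theorem~\ref{thm:main}}
\State Build the prefix sums \Comment{Lemma~\ref{lem:search}}
\State $\eta\gets\epsilon/2$, \ $t\gets0$, \ $z\gets0\in\R^m$, \ $P\gets I$, \ $Q\gets I$
\While{$\eta t<1$}
\State $a\gets\tr[P^{-1}]$, \ $b\gets\tr[Q^{-1}]$, \ $\delta\gets\eta/(3(a+b))$
\State Find $i$ with $v_i^\top(Q^{-1}/b-P^{-1}/a)v_i\ge0$ \Comment{Lemma~\ref{lem:search}}\label{line:find}
\State $w\gets\delta a/(v_i^\top P^{-1}v_i)$
\State $P\gets P+(1+\eta)\delta I-wv_iv_i^\top$
\State $Q\gets Q+wv_iv_i^\top-(1-\eta)\delta I$
\State $z_i\gets z_i+w$, \ $t\gets t+\delta$
\EndWhile
\State \Return $s=z/t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The updates preserve the identities~\eqref{eq:slacks}, with $A=\sum_iz_iv_iv_i^\top$.

\subsection{Growth Lemma}\label{sec:step}

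\begin{lemma}[Determinant growth]\label{lem:growth}
Let $\epsilon\in(0,1)$. If $P,Q\succ0$ at the start of an iteration, then the iteration is well defined, $w>0$, and the updated matrices satisfy $P',Q'\succ0$ and
\begin{align*}
\det P'\det Q'\ge(1+\epsilon^2/24)\det P\det Q .
\end{align*}
\end{lemma}

\begin{proof}
The matrix $Q^{-1}/b-P^{-1}/a$ has trace $1-1=0$, so line~\ref{line:find} finds an index $i$. Since $v_i\ne0$, the weight $w$ is defined and positive. By the choice of $w$ and $i$,
\begin{align*}
w\,v_i^\top P^{-1}v_i=\delta a,\qquad w\,v_i^\top Q^{-1}v_i\ge\delta b .
\end{align*}
Note that $\delta a+\delta b=\eta/3$ and $\eta<1/2$. Apply Fact~\ref{fact:det} twice:
\begin{itemize}
\item to $P$, with $X=(1+\eta)\delta I$, $Y=wv_iv_i^\top$, $x=(1+\eta)\delta a$ and $y=\delta a$;
\item to $Q$, with $X=wv_iv_i^\top$, $Y=(1-\eta)\delta I$, $x=\delta b$ and $y=(1-\eta)\delta b$.
\end{itemize}
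We obtain $P',Q'\succ0$ and
\begin{align*}
\det P'/\det P&\ge1+\delta a\big(\eta-(1+\eta)\delta a\big)\ge1+\eta\delta a/2,\\
\det Q'/\det Q&\ge1+\delta b\big(\eta-(1-\eta)\delta b\big)\ge1+\eta\delta b/2,
\end{align*}
where the last step of each line uses $\frac32\cdot\frac\eta3=\frac\eta2$. The product of the two bounds is at least $1+\eta\delta(a+b)/2=1+\eta^2/6=1+\epsilon^2/24$.
\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:intro}]\label{thm:main}
Let $\epsilon\in(0,1)$, and let $v_1,\ldots,v_m\in\R^d$ be nonzero vectors with $\sum_iv_iv_i^\top=I$. Algorithm~\ref{alg:main} is deterministic and returns $s\in\R^m_{\ge0}$, with at most $36\epsilon^{-2}d$ nonzero entries, such that
\begin{align*}
(1-\epsilon)I\preceq\sum_{i=1}^ms_iv_iv_i^\top\preceq(1+\epsilon)I .
\end{align*}
Its running time is
\begin{align*}
O\big(\min\{\nnz(V^2),\,md^{\omega-1}\}+\epsilon^{-2}d\,(d^{\omega}+d^2\log m)\big).
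\end{align*}
\end{theorem}

\begin{proof}
Initially $P=Q=I$. By Lemma~\ref{lem:growth}, we have $P,Q\succ0$ and $z\ge0$ throughout. By~\eqref{eq:slacks}, this means that every eigenvalue $\lambda_j$ of $A-tI$ satisfies $|\lambda_j|<1+\eta t$.

\emph{Size.} Suppose that $\eta t<1$ still holds after $k$ iterations. Lemma~\ref{lem:growth} and~\eqref{eq:slacks} give
\begin{align*}
(1+\epsilon^2/24)^k\le\det P\det Q=\prod_{j=1}^d\big((1+\eta t)^2-\lambda_j^2\big)<4^d .
\end{align*}
Since $\ln(1+\epsilon^2/24)\ge\epsilon^2/(24+\epsilon^2)\ge\epsilon^2/25$, we get $k<(25\ln4)\,\epsilon^{-2}d<35\epsilon^{-2}d$. So the loop stops after at most $35\epsilon^{-2}d+1\le36\epsilon^{-2}d$ iterations. Each iteration changes one entry of $z$.

\emph{Approximation.} When the loop stops, $\eta t\ge1$. Hence $\|A-tI\|<1+\eta t\le2\eta t=\epsilon t$. Dividing by $t$ gives the claim, as $A/t=\sum_is_iv_iv_i^\top$.

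\emph{Running time.} Each iteration consists of two inversions, one query and $O(d^2)$ further operations. The bound follows from Lemma~\ref{lem:search}.
\end{proof}

Since $\omega\ge2$, this running time is within the bound of Theorem~\ref{thm:intro}.

\subsection{Extension to Summands of Higher Rank}\label{sec:ext}

Fact~\ref{fact:det} makes no assumption on rank. Given nonzero $M_1,\ldots,M_m\succeq0$ with $\sum_iM_i=I$, replace $v_iv_i^\top$ by $M_i$ and every quadratic form $v_i^\top Zv_i$ by $\langle Z,M_i\rangle$. In Lemma~\ref{lem:search}, always use the sparse case, with $\nnz(M_i)\le d^2$ in place of $\nnz(v_i)^2$. The proofs are otherwise unchanged. They give the sparsifiers of~\cite{dhs16}, with at most $36\epsilon^{-2}d$ terms, deterministically in time $\wt O(\sum_i\nnz(M_i)+\epsilon^{-2}d^{\omega+1})$.

\end{document}
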